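# Smoothed Online Learning from Any Batch Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every batch oracle inequality for bounded losses has an online counterpart against smoothed adversaries, whose distributions have density at most $1/\sigma$ with respect to a base measure. The reduction uses the batch procedure as a black box and needs neither $\sigma$ nor the base measure. Hence a learning problem is statistically learnable if and only if it is online learnable against smoothed adversaries. Earlier results of this kind required uniform convergence.

We then determine the worst-case price of the reduction when the base measure is known. A batch rate of $m^{-\alpha}$, with $\alpha\le 1/2$, yields regret $\widetilde O(n^{1/(1+\alpha)})$ with logarithmic dependence on $1/\sigma$. This exponent is optimal already at $\sigma=1/2$. In particular, the usual rate $m^{-1/2}$ guarantees regret $n^{2/3}$ and in general no better. As an application, we obtain parameter-free smoothed online convex optimization in Banach spaces that have no equivalent uniformly convex norm.

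## 1 Introduction

Batch model selection procedures, such as structural risk minimization and hold-out validation, are judged by their *oracle inequalities*. These bound the risk of the output by the risk of any comparator plus a penalty for that comparator's complexity. Foster, Kale, Mohri and Sridharan (2017) asked whether online learning admits guarantees like the batch ones. They gave a multi-scale algorithm that combines online learners for the individual models.

Their method needs an online learner for each model. Against an unrestricted adversary there may be none, even for thresholds on the line. The standard remedy is *smoothed analysis*, in which the adversary remains adaptive but must draw each example from a distribution of bounded density. Under this restriction, classes of finite VC or fat-shattering dimension are online learnable (Haghtalab et al., 2021; Block et al., 2022), even if the base measure is unknown (Blanchard, 2025; Voitovych et al., 2026).

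These results rest on uniform convergence, and batch learning reaches well beyond it. Stochastic convex optimization (Shalev-Shwartz et al., 2010), multiclass prediction (Daniely and Shalev-Shwartz, 2014) and partial concept classes (Alon et al., 2021) all contain learnable problems on which empirical risk minimization fails. Does smoothing bring *all* of batch learning online? If so, at what price?

We answer the first question in general, and the second for a known base measure.

1. **Every batch oracle inequality transfers** (Theorem 1). The batch procedure may be improper and its penalty arbitrary. The online algorithm knows nothing about the adversary, and the overhead in the number of samples is polynomial.
2. **With a known base measure, the price is a factor $1/\varepsilon$** (Theorem 2). Consider Vapnik's general learning setting with a polynomial rate. If $m(\varepsilon)$ samples give excess risk $\varepsilon$, then $\widetilde O(m(\varepsilon)/\varepsilon)$ rounds give average regret $\varepsilon$.
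3. **This price is unavoidable** (Theorem 3). It must be paid even for independent examples whose densities are at most $2$.

Smoothing therefore always restores batch learnability, but it does not always restore batch rates. The results concern regret only; the algorithms are not computationally efficient.

### 1.1 Preliminaries

**Notation.** A learning problem has a decision set $\mathcal W$, a comparator set $\mathcal U$, an example space $\mathcal Z$, and a loss $f:(\mathcal W\cup\mathcal U)\times\mathcal Z\to[0,1]$. For a measure $p$ and a function $y$, write $\langle p,y\rangle=\sum_z p(z)y(z)$.

We identify a randomized decision $q$ with its loss vector $z\mapsto\mathbb E_{w\sim q}f(w,z)$. The set of these vectors is a convex set $\mathcal C$. To avoid measurability questions, all distributions on $\mathcal Z$ are finitely supported. No bound depends on the support size. We treat $\mathcal C$ as closed and minima as attained, which changes regret by an arbitrarily small amount. Throughout, $n\ge3$ and $C$ denotes a universal constant.

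**Setup and goals.** A distribution $p$ is *$\sigma$-smooth* with respect to a base distribution $\mu$ if $p(z)\le\mu(z)/\sigma$ for all $z$.

> **Protocol 1: Smoothed online learning.** For $t=1,\dots,n$:
> - The learner selects a distribution $q_t$ on $\mathcal W$.
> - Nature, knowing $q_t$ and the history, selects a $\sigma$-smooth $p_t$ and draws $z_t\sim p_t$.
> - The learner draws $w_t\sim q_t$, incurs $f(w_t,z_t)$ and observes $z_t$.

The regret to $u\in\mathcal U$ is
$$\mathrm{Reg}_n(u)=\sum_{t=1}^n\mathbb E_{w\sim q_t}f(w,z_t)-\sum_{t=1}^nf(u,z_t).$$

A *batch procedure* is a sequence of maps $A_m:\mathcal Z^m\to\mathcal C$. It satisfies an oracle inequality with *penalty* $\varepsilon_m(u)$ if
$$\mathbb E_{S\sim p^m}\langle p,A_m(S)\rangle\le\langle p,f(u,\cdot)\rangle+\varepsilon_m(u)\qquad\text{for all }p,\ u,\ m.\tag{1}$$

The general learning setting is the case $\mathcal U=\mathcal W$. Such a problem has *rate* $(\varepsilon_m)$ if (1) holds with $\varepsilon_m(u)=\varepsilon_m$ for some procedure. Rates are nonincreasing, and $\varepsilon_0=1$. We write
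$$\bar\varepsilon_M=\frac1M\sum_{m=0}^{M-1}\varepsilon_m,\qquad\Lambda=\log(2n/\sigma)+2.$$

## 2 From Batch to Online Model Selection

### 2.1 Transferring an arbitrary oracle inequality

The usual approach to Protocol 1 covers the class and runs exponential weights on the cover. Without uniform convergence there may be no small cover. A natural substitute is the set of outputs of the batch procedure on subsamples of the past.

The difficulty is that the past need not resemble the future. Nature can see the past examples and then move to a large region that contains none of them. The comparator, chosen in hindsight, can also behave differently on the observed examples than elsewhere. We show that the substitute works nevertheless.

> **Algorithm 1: SubsampleHedge$(A,n)$.**
> - For each pair $(m,\ell)\in[n]^2$, run a sub-algorithm that divides time into epochs of length $\ell$.
>   - In the first epoch, it plays arbitrarily.
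>   - In each later epoch, it restarts exponential weights. The experts are the decisions $A_m(S)$, where $S$ ranges over $m$-tuples of examples from earlier epochs.
> - Aggregate the $n^2$ sub-algorithms by exponential weights.

**Theorem 1.** *Let $A$ satisfy (1). For every $\mu$, $\sigma$ and adaptive $\sigma$-smooth adversary, Algorithm 1 has the following guarantee with probability at least $1-1/n$. Simultaneously for all $u\in\mathcal U$, $m\ge1$ and $\varepsilon\in(0,1]$ with $\varepsilon_m(u)\le\varepsilon$,*
$$\mathrm{Reg}_n(u)\le C\left(\varepsilon n+\frac{m^2\log^4n}{\sigma\varepsilon^6}\right).$$

The proof is in Appendix A.2. For each epoch it constructs an exceptional set that contains no past example. Outside this set, some available expert does nearly as well as $u$. The exceptional set can be described by a few examples, so Nature must have placed little probability on it in the past. A smooth adversary cannot keep moving to such sets.

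**Corollary 1.** *For any learning problem, the following are equivalent.*

1. *Some batch procedure has $\sup_u\varepsilon_m(u)\to0$.*
2. *Some online algorithm, knowing neither $\mu$ nor $\sigma$, has $\mathbb E\sup_u\mathrm{Reg}_n(u)\le o(n)$ for each $\sigma>0$, uniformly over base measures and adversaries.*

Theorem 1 gives one direction. Online-to-batch conversion at $\sigma=1$ gives the other.

The horizon required by Theorem 1 is nearly linear in $1/\sigma$, and this dependence cannot be improved. Indeed, any fixed sequence of length $n$ is $(1/n)$-smooth with respect to its own empirical distribution, and thresholds have linear worst-case regret on fixed sequences.

**Application 1: Batch model selection.** Suppose a procedure has penalty $\sqrt{d_k/m}$ on the $k$th model, where $d_k$ includes any charge for the index. Taking $m=\lceil d_k/\varepsilon^2\rceil$ shows that the average regret to model $k$ is $O(\varepsilon)$ after $\widetilde O(d_k^2/(\sigma\varepsilon^{11}))$ rounds. This holds for all $k$ at once, and Algorithm 1 is never told what the models are.

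**Application 2: Partial concepts with adversarial labels.** Suppose the features $x_t$ are $\sigma$-smooth and Nature chooses binary labels arbitrarily. Then the labeled examples are $(\sigma/2)$-smooth with respect to $\mu\otimes\mathrm{Unif}\{0,1\}$. Every partial concept class of finite VC dimension is agnostically learnable by an improper procedure (Alon et al., 2021). Every such class is therefore smoothed online learnable with an unknown base measure.

### 2.2 The optimal rate for a known base measure

Suppose now that $\mu$ and $\sigma$ are known. Treating the outputs of $A_M$ as unrelated experts leads to a bound of order $n\varepsilon_M+\sqrt{nM\Lambda}$. For the rate $m^{-1/2}$ this is about $n^{3/4}$. Using the batch procedure at many sample sizes does better.

**Theorem 2.** *Suppose a problem has rate $(\varepsilon_m)$. Given $\mu$ and $\sigma$, there is an online strategy such that, against every adaptive $\sigma$-smooth adversary,*
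$$\mathbb E\sup_{u\in\mathcal W}\mathrm{Reg}_n(u)\le\mathcal R_n(\varepsilon):=\min_{M\in\{1,2,4,\dots\}}\Big\{9n\bar\varepsilon_M+M\Lambda\log_2(2M)+4\Big\}.$$
*In particular, a rate $\widetilde O((d/m)^\alpha)$ with $\alpha\in(0,1/2]$ gives regret $\widetilde O\big(d^{\alpha/(1+\alpha)}n^{1/(1+\alpha)}\big)$.*

The proof, in Appendix A.3, is a one-sided form of chaining. Every loss vector has a *parent*: a mixture of outputs of $A_m$ whose loss exceeds it by at most $\varepsilon_m$ on almost all examples. The parent may be much better than its child, so the two need not be close. Their difference is bounded on one side, however, and so its second moment is controlled by its mean. Along a chain of parents, these means telescope.

The resulting exponent is optimal.

**Theorem 3.**

*(a) Let $\alpha\in(0,1/2]$, and let $n\ge d\ge1$ be integers. There are a base measure $\mu$ and a problem with rate $\varepsilon_m\le9(d\log(m+2)/m)^\alpha$ for which every learner, even one that knows $\mu$, suffers*
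$$\mathbb E\,\mathrm{Reg}_n(u)\ge\frac{d^{\alpha/(1+\alpha)}\,n^{1/(1+\alpha)}}{32\log_2(2n)}$$
*for some fixed $u$ and some $\tfrac12$-smooth distributions $p_1,\dots,p_n$ fixed in advance.*

*(b) For every $n$ there are a convex set $\mathcal W$ and a family $\mathcal G$ of linear functions such that, for all $g_1,\dots,g_m\in\mathcal G$ and independent random signs,*
$$\mathbb E\sup_{w\in\mathcal W}\sum_{i=1}^m\pm g_i(w)\le C\sqrt{m\log(2mn)}.$$
*Yet losses that are maxima of functions in $\mathcal G$ force expected regret at least $n^{2/3}/46$, for a known base measure and $\sigma\ge1/(Cn^{1/3}\log n)$.*

Take $\alpha=1/2$ and $d=1$ in part (a). On i.i.d. data, rerunning the batch procedure in each round gives expected regret $\widetilde O(\sqrt n)$ to any fixed comparator. Allowing densities up to $2$ raises the minimax regret to $\widetilde\Theta(n^{2/3})$.

### 2.3 Models with different scales

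Theorem 2 supplies sub-algorithms for the meta-algorithm of Foster et al. (2017). Their Theorem 1 concerns finitely many experts with a prior $\pi$, where expert $k$ has losses in $[-c_k,c_k]$ and $c_k\ge1$. It states that MultiScaleFTPL has expected regret $O(c_k\sqrt{n\log(nc_k/\pi_k)})$ to every expert $k$. Adding the two guarantees gives the following.

**Corollary 2.** *Let $\mathcal W_1,\dots,\mathcal W_N$ be arbitrary models with $|f|\le c_k$ on $\mathcal W_k$, where $c_k\ge1$. Suppose the loss $(f+c_k)/(2c_k)$ has rate $\varepsilon^{(k)}$ on $\mathcal W_k$. Given $\mu$, $\sigma$ and $\pi$, one algorithm achieves*
$$\mathbb E\sup_{u\in\mathcal W_k}\mathrm{Reg}_n(u)\le Cc_k\Big(\mathcal R_n(\varepsilon^{(k)})+\sqrt{n\log(nc_k/\pi_k)}\Big)\qquad\text{for all }k.$$

**Application 3: Parameter-free learning without uniform convexity.** Let $\mathfrak B$ be a Banach space. Suppose that for some $T\ge1$ and $\alpha\in(0,1/2]$,
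$$\mathbb E\Big\|\sum_{i=1}^m\pm g_i\Big\|_\star\le Tm^{1-\alpha}\qquad\text{whenever }\|g_i\|_\star\le1.\tag{2}$$
This holds if the dual space has nontrivial Rademacher type. Type $2$ gives $\alpha=1/2$.

**Corollary 3.** *Assume (2), and let each $f(\cdot,z)$ be convex and $1$-Lipschitz on $\mathfrak B$. Given $\mu$ and $\sigma$, one algorithm achieves, for all $u\in\mathfrak B$,*
$$\mathbb E\,\mathrm{Reg}_n(u)\le C(\|u\|+1)\Big((Tn)^{1/(1+\alpha)}\log^2(n/\sigma)+\sqrt{n\log((\|u\|+1)n)}\Big).$$

Without smoothing, sublinear regret on the unit ball requires an equivalent uniformly convex norm (Pisier, 1975; Sridharan and Tewari, 2010). Corollary 3 also covers spaces with no such norm, such as the dual of James's (1978) nonreflexive space of type $2$. Theorem 3(b) shows that, for general decision and gradient sets, the exponent $2/3$ cannot be lowered while the dependence on $1/\sigma$ stays polylogarithmic.

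## 3 Discussion and Further Directions

**Related work.** Smoothed online learning goes back to Rakhlin et al. (2011). For a known base measure, Haghtalab et al. (2021) obtain regret $\widetilde O(\sqrt{dn})$ for VC dimension $d$, and Block et al. (2022) treat real-valued classes. Unknown base measures are handled by Block et al. (2024) for well-specified regression and by Blanchard (2025) in the agnostic case. Voitovych et al. (2026) give an oracle-efficient algorithm.

On the classes they cover, these works give better rates than our general bounds. To our knowledge, no earlier result derives smoothed online learnability from batch learnability alone. Raman et al. (2024) show that the implication fails if only the features are smoothed and the labels are chosen freely from an infinite set. Some restriction on the whole example is therefore necessary.

Several ingredients of our proofs come from earlier work.

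- Generalization from compression is due to Littlestone and Warmuth (1986). David et al. (2016) relate compression to learnability for general losses.
- Moran and Yehudayoff (2016) apply the minimax theorem to a learner's outputs. Hopkins et al. (2022) use such outputs as covers.
- The dual expression for regret follows Abernethy et al. (2009).
- Lemma 3 combines boosting (Freund and Schapire, 1997) with the fingerprint idea of the hypergraph container method (Balogh et al., 2015; Saxton and Thomason, 2015).
- Inequality (6) is a coverability argument of the kind used by Xie et al. (2023) and Block et al. (2024).
- Lemma 5 analyzes bagging (Breiman, 1996) by a leave-one-out argument, in the spirit of Shalev-Shwartz et al. (2010) and Soloff et al. (2024). We use it as a tool and make no novelty claim for it.

**Rates for an unknown base measure.** We have not determined the optimal powers of $m$ and $\varepsilon$ in Theorem 1. Theorem 2 also uses the fact that the batch procedure competes with its own outputs. Whether its rate extends to improper procedures is open.

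**Computational efficiency.** The sub-algorithm with sample size $m$ makes up to $n^m$ calls to the batch procedure per epoch. The strategy in Theorem 2 is defined by backward induction. It remains to understand when these reductions can be made efficient.

## A Proofs

In the upper bounds we take $\mathcal Z$ to be the support of $\mu$. We repeatedly use $e^x\le1+x+x^2$ for $|x|\le1$.

### A.1 Compression against smoothed adversaries

For a sequence $h=(h_t)_{t\le n}$ of functions $\mathcal Z\to[-1,1]$, define
$$X(h)=\sum_{t=1}^nX_t(h),\qquad X_t(h)=\langle p_t,h_t\rangle-h_t(z_t)-\langle p_t,h_t^2\rangle.$$
If $h$ is fixed, then $\mathbb E[e^{X_t(h)}\mid\text{past}]\le1$. Hence $\mathbb Ee^{X(h)}\le1$.

A *word* is a sequence of letters from the disjoint union $\mathcal Z\sqcup[n]$. It is *observed* if all its letters from $\mathcal Z$ belong to $\{z_1,\dots,z_n\}$.

**Lemma 1.** *Fix a sequence $h^s$ for each word $s$ of length $Q$. Then*
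$$\mathbb E\exp\Big(\max_{s\text{ observed}}X(h^s)\Big)\le e^{Q\Lambda}.$$

*Proof.* Every observed word arises from a template that specifies, at each position, either an integer letter or a time index. There are $(2n)^Q$ templates. Fix one, and let $I$ be its set of time indices.

Each $a\in\mathcal Z^I$ determines a fixed word $s(a)$. Consider
$$\prod_{t\notin I}e^{X_t(h^{s(a)})}\ \prod_{t\in I}\frac{\sigma\,\mathbf 1\{z_t=a_t\}}{\mu(a_t)}.$$
Each factor has conditional mean at most $1$ given the preceding rounds. Therefore
$$\mathbb E\Big[\mathbf 1\{z_I=a\}\prod_{t\notin I}e^{X_t(h^{s(a)})}\Big]\le\sigma^{-|I|}\prod_{t\in I}\mu(a_t).$$
Sum over $a$, and use $X_t\le2$ for $t\in I$. This gives $\mathbb E\exp X(h^{s(z_I)})\le(e^2/\sigma)^Q$. Summing over templates completes the proof. ∎

### A.2 Proofs for Section 2.1

**Lemma 2.** *Let $\nu$ be a distribution on a finite set $\mathcal X$, let $H\subseteq\mathcal X$, and let $\mathcal E\subseteq\mathcal X^M$ satisfy $\nu^M(\mathcal E)\ge1/3$. Put $\beta=1/(4M)$. Then either $H^M$ meets $\mathcal E$, or there is a set $V\subseteq\mathcal X\setminus H$ with $\nu(V)\ge\beta$. The set $V$ is determined by $\nu$, $\mathcal E$ and a sequence of fewer than $M$ points of $H$.*

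*Proof.* Let $b(x_{1:i})$ be the probability that completing $x_{1:i}$ with independent draws from $\nu$ gives a tuple outside $\mathcal E$. Thus $b(\emptyset)\le2/3$. Given $x_{1:i-1}$, set
$$V_i=\{x:\ b(x_{1:i-1},x)\le b(x_{1:i-1})/(1-\beta)\}.$$
By Markov's inequality, $\nu(V_i)\ge\beta$. If $V_i$ misses $H$, return it. Otherwise choose $x_i\in V_i\cap H$ and continue.

If all $M$ choices succeed, then $b(x_{1:M})\le\frac23(1-\beta)^{-M}\le\frac89$. Since $b(x_{1:M})\in\{0,1\}$, the tuple lies in $\mathcal E$. ∎

Fix $m$ and $\varepsilon$, where $1/\varepsilon$ is an integer. Put $M=\lceil16m\varepsilon^{-2}\log(3n)\rceil$, and assume that $M$ and $1/\sigma$ are at most $n$.

**Lemma 3.** *Let $\varepsilon_m(u)\le\varepsilon$ and $\emptyset\ne H\subseteq H'\subseteq\mathcal Z$. There are a set $U\subseteq\mathcal Z$ and a function $y:\mathcal Z\to[0,1]$ with the following properties.*

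1. *$U\cap H=\emptyset$, and $y\le f(u,\cdot)+\varepsilon$ on $H'$.*
2. *For every $\sigma$-smooth $p$, some $S\in H^m$ has $\langle p,A_m(S)-y\rangle\le4\varepsilon+2p(U)$.*
3. *The pair $(U,y)$ can be decoded from a word of length $O(M^2\log n)$ over $H'\sqcup[n]$. The decoder does not depend on $u$, $H$ or $H'$.*

*Proof.* Let $R=\{\varepsilon,2\varepsilon,\dots,1\}$, and let $r(z)$ be the smallest element of $R$ that is at least $f(u,z)$. Define
$$\widetilde{\mathcal Z}=\mathcal Z\times R,\qquad\tilde\mu=\mu\otimes\mathrm{Unif}(R),\qquad\widetilde H=\{(z,r(z)):z\in H'\}.$$
For $S\in\mathcal Z^m$, put $D_S(z,r)=A_m(S)(z)-r\in[-1,1]$.

**Representative samples.** Let $\nu$ be a distribution on $\widetilde{\mathcal Z}$. Call $x\in\widetilde{\mathcal Z}^M$ *representative* if
$$\langle\nu,D_S\rangle\le\frac1M\sum_{i=1}^MD_S(x_i)+\varepsilon$$
for every $m$-tuple $S$ formed from its $\mathcal Z$-coordinates.

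Draw $x\sim\nu^M$ and fix the indices that form $S$. These indices contribute at most $2m\le\varepsilon M/2$ to $\sum_i(\langle\nu,D_S\rangle-D_S(x_i))$. The other terms are independent and centered given $S$. By Hoeffding's inequality and a union bound, $x$ fails to be representative with probability at most $M^me^{-\varepsilon^2M/8}\le1/3$.

**The construction.** Maintain a weight function $\omega$ on $\widetilde{\mathcal Z}$, initially $1$. In each step let $\nu\propto\omega\tilde\mu$. Let $\mathcal E\subseteq\mathcal Z^M$ consist of the tuples from which one can form an $S$ with $\langle\nu,D_S\rangle\le2\varepsilon$.

*Case 1: $\mathcal E$ has probability at least $1/3$ under the $\mathcal Z$-marginal of $\nu^M$.* Apply Lemma 2 with $H$. There are two outcomes.

- We obtain $S\in H^m$ with $\langle\nu,D_S\rangle\le2\varepsilon$. Multiply $\omega$ by $e^{\varepsilon D_S}$. Call this an *update*.
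- We obtain $V\subseteq\mathcal Z\setminus H$ with $\nu(V\times R)\ge\beta$. Set $\omega=0$ on $V\times R$. Call this a *deletion*.

*Case 2: otherwise.* The representative tuples whose $\mathcal Z$-part lies outside $\mathcal E$ form an event $\mathcal E'$ of probability at least $1/3$.

No tuple in $\widetilde H^M$ belongs to $\mathcal E'$. To see this, apply (1) to the empirical distribution of its $\mathcal Z$-part. This gives an $S$, formed from the tuple, for which $D_S$ has empirical mean at most $\varepsilon$. If the tuple is representative, then $\langle\nu,D_S\rangle\le2\varepsilon$, so its $\mathcal Z$-part lies in $\mathcal E$.

Lemma 2 therefore gives $V\subseteq\widetilde{\mathcal Z}\setminus\widetilde H$ with $\nu(V)\ge\beta$. Set $\omega=0$ on $V$. This also counts as a deletion.

Let $N_+$ and $N_-$ count updates and deletions. Stop when $\omega\equiv0$ or
$$\varepsilon^2N_++\beta N_->\log\frac2{\sigma\varepsilon}.\tag{3}$$
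Define $U=\{z:\omega(z,\cdot)\equiv0\}$. Put $y(z)=\min\{r:\omega(z,r)>0\}$ outside $U$, and $y=0$ on $U$.

**Property 1.** For $z\in H$, the pair $(z,r(z))$ is never deleted, so $z\notin U$. For $z\in H'$, this pair can be deleted only in Case 1, which puts $z$ in $U$. Hence $y(z)\le r(z)\le f(u,z)+\varepsilon$ on $H'$.

**Property 2.** The claim is trivial if $p(U)>1/2$. Otherwise $\omega\not\equiv0$, so (3) holds, and $p'=p(\cdot\mid U^c)$ satisfies $p'\le2\mu/\sigma$.

An update multiplies $\langle\tilde\mu,\omega\rangle$ by at most $1+3\varepsilon^2$. A deletion multiplies it by at most $1-\beta$. Let $S_1,\dots,S_{N_+}$ be the tuples used in updates. Keeping only the pairs $(z,y(z))$ with $z\notin U$ and applying Jensen's inequality gives
$$e^{3\varepsilon^2N_+-\beta N_-}\ge\langle\tilde\mu,\omega\rangle\ge\frac{\sigma\varepsilon}2\exp\Big(\varepsilon\sum_{i=1}^{N_+}\langle p',A_m(S_i)-y\rangle\Big).$$
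By (3), $\sum_i\langle p',A_m(S_i)-y\rangle<4\varepsilon N_+$. Thus $N_+\ge1$ and some term is below $4\varepsilon$. For that term, $\langle p,A_m(S_i)-y\rangle\le4\varepsilon+p(U)$.

**Property 3.** Since $\beta\le\varepsilon^2$, there are at most $1+4M\log(2/(\sigma\varepsilon))=O(M\log n)$ steps. Record each step by its outcome and by either $S$ or the sequence from Lemma 2. Lengths and elements of $R$ are coded as integers. This takes $O(M)$ letters per step. The decoder computes $\nu$, $\mathcal E$ and $\mathcal E'$ from the current $\omega$, so it can replay the construction. ∎

*Proof of Theorem 1.* At the cost of a factor $2$, assume that $1/\varepsilon$ is an integer. Let $Q=O(M^2\log n)$ be large enough to encode both $(U,y)$ and an $m$-tuple $S$, with padding. Set
$$\ell=\lceil Q\Lambda/\varepsilon^2\rceil.$$
The claimed bound is trivial unless $1/\sigma$, $M$ and $\ell$ are all at most $n$, so assume that they are. Then $\ell=O(m^2\varepsilon^{-6}\log^4n)$.

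Consider sub-algorithm $(m,\ell)$. It has $K\le2n/\ell$ epochs, of lengths $n_k\le\ell$. Let $P_k$ be the sum of $p_t$ over epoch $k$, and let $\widehat P_k$ be the counting measure of that epoch's examples. Put $\lambda_k=\sum_{i<k}P_i$.

For each $k$, apply Lemma 1 to two families indexed by words:

- $h_t=\frac12\mathbf 1_U$ before epoch $k$, and zero afterwards;
- $h_t=\varepsilon(y-A_m(S))$ during epoch $k$, and zero elsewhere.

Words that do not decode are assigned $h=0$. There are at most $n^3$ triples $(m,\varepsilon,k)$. By Markov's inequality, with probability at least $1-1/n$ all the resulting maxima are at most $Q\Lambda+\log(2n^4)\le5Q\Lambda$. We work on this event, which does not depend on $u$.

For $k\ge2$, apply Lemma 3 with $H$ the examples before epoch $k$ and $H'=\{z_1,\dots,z_n\}$. Let $U_k,y_k$ be the result, and let $S_k$ be the tuple supplied for $p=P_k/n_k$. Since $U_k$ contains no earlier example, the two families give
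$$\lambda_k(U_k)\le20Q\Lambda,\qquad\langle\widehat P_k-P_k,A_m(S_k)-y_k\rangle\le\varepsilon n_k+5\varepsilon\ell.\tag{4}$$
Combining the second inequality with properties 1 and 2,
$$\langle\widehat P_k,A_m(S_k)-f(u,\cdot)\rangle\le6\varepsilon n_k+5\varepsilon\ell+2P_k(U_k).\tag{5}$$

It remains to sum $P_k(U_k)$. Fix $z$ and consider the epochs with $P_k(z)>\lambda_k(z)$. If $k^*$ is the last of them, their total mass at $z$ is at most
$$\lambda_{k^*}(z)+P_{k^*}(z)\le2P_{k^*}(z)\le2\ell\mu(z)/\sigma.$$
In all other epochs, $P_k(z)\le\lambda_k(z)$. Hence, by (4),
$$\sum_{k\ge2}P_k(U_k)\le\sum_{k\ge2}\lambda_k(U_k)+\frac{2\ell}\sigma\le40\varepsilon^2n+\frac{2\ell}\sigma.\tag{6}$$

Within an epoch, exponential weights over at most $n^m$ experts has regret at most $\sqrt{\ell m\log n}\le\varepsilon\ell$. The first epoch costs at most $\ell$. Summing (5) and using (6), the sub-algorithm has regret at most $98\varepsilon n+5\ell/\sigma$. The final aggregation adds at most $\sqrt{n\log n}\le\varepsilon n+\varepsilon^{-1}\log n$. ∎

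### A.3 The upper bound of Section 2.2

For a nonnegative measure $P$, let $\Phi(P)=\min_{y\in\mathcal C}\langle P,y\rangle$. By linearity, (1) holds with any $y\in\mathcal C$ as the comparator. Let $A_0$ be a fixed element of $\mathcal C$.

**Lemma 4 (Parents).** *For every $m$ and $y\in\mathcal C$ there is a distribution $\rho_{m,y}\le(n/\sigma)^m\mu^m$ on $\mathcal Z^m$ with the following property. The difference $\delta=y-\mathbb E_{S\sim\rho_{m,y}}A_m(S)$ satisfies*
$$\langle p,\delta^2\rangle\le\langle p,\delta\rangle+2\varepsilon_m+2/n\qquad\text{for every $\sigma$-smooth }p.$$

*Proof.* Consider the bilinear game with payoff $\langle p,\mathbb E_\rho A_m-y\rangle$. The maximizer chooses a $(\sigma/n)$-smooth $p$, and the minimizer chooses a distribution $\rho\le(n/\sigma)^m\mu^m$. The response $\rho=p^m$ gives payoff at most $\varepsilon_m$. By the minimax theorem, a single $\rho$ achieves this against every $p$.

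Let $B=\{z:\delta(z)<-\varepsilon_m\}$ for this $\rho$. If $\mu(B)\ge\sigma/n$, then $\mu(\cdot\mid B)$ is an allowed strategy with payoff above $\varepsilon_m$, a contradiction. Thus $p(B)\le1/n$ for every $\sigma$-smooth $p$. Finally,
$$\delta^2\le|\delta|\le\delta+2\varepsilon_m+2\cdot\mathbf 1_B.\qquad∎$$

*Proof of Theorem 2.* Write $P=\sum_tp_t$, and let $\widehat P$ be the counting measure of $z_1,\dots,z_n$.

**The strategy.** Put $V_n(z_{1:n})=-\Phi(\widehat P)$, and define recursively
$$V_{t-1}(z_{<t})=\min_{y\in\mathcal C}\max_p\ \mathbb E_{z\sim p}\big[y(z)+V_t(z_{<t},z)\big],$$
where $p$ ranges over $\sigma$-smooth distributions. Playing the minimizer in each round guarantees $\mathbb E\sup_u\mathrm{Reg}_n(u)\le V_0$.

By the minimax theorem, $V_{t-1}=\max_p\{\Phi(p)+\mathbb E_pV_t\}$. For the adversary that plays these maximizers,
$$V_0=\mathbb E\Big[\sum_t\Phi(p_t)-\Phi(\widehat P)\Big]\le\mathbb E\big[\Phi(P)-\Phi(\widehat P)\big].\tag{7}$$

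**The chain.** Fix $M=2^{J-1}$. Let $m_0=0$ and $m_j=2^{j-1}$ for $1\le j\le J$, and put $\eta_j=m_j/M$.

By (1) applied to $\widehat P/n$, some $M$-tuple $S_J$ of the examples gives a vector $y_J=A_M(S_J)$ with
$$\langle\widehat P,y_J\rangle\le\Phi(\widehat P)+n\varepsilon_M.\tag{8}$$
For $j=J,\dots,1$, draw $S_{j-1}\sim\rho_{m_{j-1},y_j}$ with fresh randomness, and set $y_{j-1}=A_{m_{j-1}}(S_{j-1})$.

Let $\delta_j(S)$ be the difference in Lemma 4 for $y=A_{m_j}(S)$ and $m=m_{j-1}$. It is a fixed function of $S$, and
$$\delta_j(S_j)=y_j-\mathbb E[y_{j-1}\mid z_{1:n},S_j].$$

**One level.** Let $X_j(S)$ be $X(h)$ for $h_t\equiv\eta_j\delta_j(S)$. We claim that $\mathbb Ee^{X_j(S_j)}\le e^{m_j\Lambda}$.

For $j=J$, this is Lemma 1. For $j<J$, the conditional law of $S_j$ given the data is at most $(n/\sigma)^{m_j}\mu^{m_j}$. The claim follows because $\mathbb Ee^{X_j(S)}\le1$ for each fixed $S$.

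Jensen's inequality gives $\mathbb EX_j(S_j)\le m_j\Lambda$. Write $a_j=\mathbb E\langle P,y_j\rangle$. Dividing by $\eta_j$ and applying Lemma 4,
$$\mathbb E\langle P-\widehat P,y_j-y_{j-1}\rangle\le\eta_j(a_j-a_{j-1})+2\eta_j(n\varepsilon_{m_{j-1}}+1)+M\Lambda.\tag{9}$$

**Telescoping.** Since $y_0$ is fixed, $\mathbb E\langle P-\widehat P,y_0\rangle=0$. The left sides of (9) therefore sum to $a_J-\mathbb E\langle\widehat P,y_J\rangle$.

Every $a_j$ is at least $\mathbb E\Phi(P)$, and $0=\eta_0\le\dots\le\eta_J=1$. Summation by parts gives
$$\sum_{j=1}^J\eta_j(a_j-a_{j-1})=a_J-\sum_{j=1}^J(\eta_j-\eta_{j-1})a_{j-1}\le a_J-\mathbb E\Phi(P).$$
The term $a_J$ cancels. Using (8) and $\sum_j\eta_j\le2$,
$$\mathbb E\big[\Phi(P)-\Phi(\widehat P)\big]\le n\varepsilon_M+2n\sum_{j=1}^J\eta_j\varepsilon_{m_{j-1}}+4+JM\Lambda.$$

Monotonicity gives $m_i\varepsilon_{m_i}\le2\sum_{m_{i-1}<m\le m_i}\varepsilon_m$ for $i\ge1$. Hence $\sum_j\eta_j\varepsilon_{m_{j-1}}\le4\bar\varepsilon_M$. Also $\varepsilon_M\le\bar\varepsilon_M$ and $J=\log_2(2M)$. Substituting into (7) proves the bound.

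For the rate $(d/m)^\alpha$, take $M$ within a factor $2$ of $(nd^\alpha)^{1/(1+\alpha)}$. ∎

### A.4 The lower bounds of Section 2.2

We first record a way to certify batch rates. Suppose $\mathcal W$ is convex and each $f(\cdot,z)$ is a pointwise maximum of affine functions from a family $\mathcal G$. Given $m$ examples, let $\hat w$ be the average of the empirical risk minimizers of all $2^m$ subsequences. Ties are broken by a fixed rule. Write $F(w)=\langle p,f(w,\cdot)\rangle$.

**Lemma 5.** *For every $p$, $u\in\mathcal W$ and $\kappa\ge1$,*
$$\mathbb EF(\hat w)\le\kappa F(u)+\frac2{m+1}\sup_{g_1,\dots,g_{m+1}\in\mathcal G}\mathbb E_\xi\sup_{w\in\mathcal W}\sum_{i=1}^{m+1}\big(1-(1+\kappa)\xi_i\big)g_i(w),$$
*where $\xi$ is uniform on $\{0,1\}^{m+1}$.*

*Proof.* Draw $m+1$ examples, and let $w_\xi$ be the minimizer on the subsequence selected by $\xi$. The output with example $i$ removed is $\hat w_{-i}=\mathbb E[w_\xi\mid\xi_i=0]$.

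Choose $g_i\in\mathcal G$ with $g_i\le f(\cdot,z_i)$ and equality at $\hat w_{-i}$. This choice does not depend on $\xi$. Hence
$$\begin{aligned}\sum_if(\hat w_{-i},z_i)&=2\,\mathbb E_\xi\sum_i(1-\xi_i)g_i(w_\xi)\\&\le2\kappa\,\mathbb E_\xi\sum_i\xi_if(w_\xi,z_i)+2\,\mathbb E_\xi\sup_w\sum_i\big(1-(1+\kappa)\xi_i\big)g_i(w).\end{aligned}$$
By optimality of $w_\xi$, the first term is at most $\kappa\sum_if(u,z_i)$. Take expectations and divide by $m+1$. ∎

*Proof of Theorem 3.* Both parts use one construction.

**The problem.** The parameters are $k=2^L$ with $L\ge1$, an integer $h\ge1$, a number $\gamma\le1/4$, and amplitudes $a_j\in[2^{-j},1]$ for $0\le j<L$. We require
$$\gamma\Big(1+\sum_j1/a_j\Big)\le1.\tag{10}$$

View $\theta\in\{0,1\}^{kh}$ as $k$ blocks of $h$ bits. A *window* of level $j<L$ is a dyadic interval $I$ of $2^j$ blocks. Write $\theta_I$ for the bits in $I$, and $\theta_{<I}$ for the bits before it.

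Let $\mathcal W$ be the set of distributions on $\{0,1\}^{kh}\cup\{*\}$. An example is either a null symbol $\varnothing$ or a triple $(I,x,b)$. Here $I$ is a window of some level $j$, $x\in\{0,1\}^{h2^j}$ and $b\in\{0,1\}$. With inner products taken modulo $2$, define
$$f(w,\varnothing)=\gamma w(*),$$
$$f(w,(I,x,b))=\gamma w(*)+a_j\max_v\,w\{\theta:\ \theta_{<I}=v,\ x\cdot\theta_I\ne b\}.$$
These losses lie in $[0,1]$. Let $\mathcal G$ be the family of their linear pieces.

The base measure gives mass $1/2$ to $\varnothing$. Otherwise it chooses a level, a window of that level, and $(x,b)$, each uniformly.

**The adversary.** Draw $\theta^*$ uniformly before play begins. Use $k$ phases of length $\tau=\lfloor h/(2\gamma)\rfloor$.

In phase $i$, the active windows are $\{i\}$ and the windows in the binary decomposition of $\{1,\dots,i-1\}$. The latter have distinct levels. Choose each active window of level $j$ with probability $\gamma/a_j$, draw $x$ uniformly, and set $b=x\cdot\theta_I^*$. By (10), the remaining probability can be placed on $\varnothing$.

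The density with respect to $\mu$ is at most $2$ at $\varnothing$, and at most $4\gamma kL/(a_j2^j)$ at level $j$. So the adversary is smooth with
$$1/\sigma=\max\{2,\,4\gamma kL\}.$$
The point mass at $\theta^*$ has zero loss.

Consider a round of phase $i$. Condition on the history, on $w_t$, and on the first $i-1$ blocks of $\theta^*$. Suppose fewer than $h$ examples with window $\{i\}$ have appeared. Then block $i$ of $\theta^*$ is uniform on an affine space with at least two elements.

Bound each maximum from below by taking $v=\theta^*_{<I}$. Each unit of mass in $w_t$ then contributes to the expected loss as follows.

- Mass on $*$ contributes $\gamma$.
- Mass on a string that first differs from $\theta^*$ before block $i$ contributes $\gamma/2$, through the active window containing that difference.
- Mass on any other string contributes at least $\gamma/4$, through the window $\{i\}$.

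The expected number of examples with window $\{i\}$ in the phase is at most $\gamma\tau\le h/2$. By Markov's inequality, our supposition holds with probability at least $1/2$. Averaging over $\theta^*$, some fixed $\theta^*$ satisfies
$$\mathbb E\,\mathrm{Reg}_n(\theta^*)\ge\gamma n/8,\qquad\text{provided }n\le k\tau.\tag{11}$$

**Counting patterns.** Fix $N$ sets $E_i=\{\theta:\theta_{<I_i}=v_i,\ x_i\cdot\theta_{I_i}\ne b_i\}$, all of level $j$. We claim that the pattern $\{i:\theta\in E_i\}$ takes at most
$$1+N2^{h2^j}\le(N+1)2^{h2^j}\tag{12}$$
values, counting the empty pattern.

If $\theta$ matches none of the prefixes $v_i$, its pattern is empty. Otherwise take a matching index $i$ whose window is furthest right. The pair $(i,\theta_{I_i})$ determines $\theta$ up to the end of $I_i$. Windows of one level are equal or disjoint, so this determines membership for every window up to $I_i$. For later windows the prefix does not match. This proves (12).

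**Part (a).** Take $a_j=2^{-j}$ and $\gamma=1/(2kL)$. Then (10) holds and $\sigma=1/2$.

Apply Lemma 5 with $\kappa=1+\eta$, where $0<\eta\le1$. The variables $\zeta_i=1-(2+\eta)\xi_i$ have mean $-\eta/2$ and range at most $3$. Hoeffding's lemma gives $\mathbb Ee^{(4\eta/9)\zeta_i}\le1$. Hence, for any family $\mathcal T$ of index sets,
$$\mathbb E\max_{T\in\mathcal T}\sum_{i\in T}\zeta_i\le\frac9{4\eta}\log|\mathcal T|.$$

The supremum in Lemma 5 is attained at a vertex of $\mathcal W$. Bound the term $\gamma w(*)$ and each level separately. By (12), the expected supremum is at most
$$\frac9{4\eta}\Big(\gamma\log2+\sum_{j<L}2^{-j}\big(\log(m+2)+h2^j\big)\Big)\le\frac{9\Gamma}{4\eta},\qquad\Gamma:=1+2\log(m+2)+Lh.$$

The decision $*$ has loss $\gamma$ everywhere, so the optimal risk is at most $\gamma$. The excess risk of $\hat w$ is therefore at most $\eta\gamma+9\Gamma/(2\eta m)$. Take $\eta=\sqrt{\Gamma/(\gamma m)}$ when this is at most $1$. Using $*$ instead whenever its guarantee is better gives
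$$\varepsilon_m\le\min\big\{\gamma,\ 6\sqrt{\gamma\Gamma/m}\big\}\le\gamma^{1-2\alpha}\,(36\gamma\Gamma/m)^\alpha.\tag{13}$$

Let $k\ge2$ be the smallest power of two with $k\ge(n/d)^{\alpha/(1+\alpha)}$, and let $h=d\lceil k^{1/\alpha-1}\rceil$. Then
$$\gamma\le1/k,\qquad\gamma\Gamma\le2dk^{1/\alpha-2}\log(m+2).$$
Substituting in (13) gives $\varepsilon_m\le(72d\log(m+2)/m)^\alpha$, which implies the stated rate.

Also $k\tau=hk^2L\ge dk^{1+1/\alpha}\ge n$. By (11), the regret is at least $n/(16kL)$. The claim follows from $k\le2(n/d)^{\alpha/(1+\alpha)}$ and $L\le\log_2(2n)$.

**Part (b).** Let $k$ be the smallest power of two with $k\ge n^{2/3}$. Take $h=1$, $a_j=2^{-j/2}$ and $\gamma=1/(4\sqrt k)$. Then (10) holds, $1/\sigma=O(n^{1/3}\log n)$, and $k\tau\ge k^{3/2}\ge n$. By (11), the regret is at least $n/(32\sqrt k)\ge n^{2/3}/46$.

Suppose that $N_j$ of the functions $g_1,\dots,g_m\in\mathcal G$ have level $j$. The finite-class maximal inequality, (12) and Cauchy–Schwarz give
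$$\begin{aligned}\mathbb E\sup_w\sum_i\pm g_i(w)&\le\gamma\sqrt m+\sum_{j<L}2^{-j/2}\sqrt{2N_j\big(\log(m+1)+2^j\big)}\\&\le\sqrt m+\sqrt{2m\big(2\log(m+1)+L\big)}.\qquad∎\end{aligned}$$

### A.5 Proofs for Section 2.3

*Proof of Corollary 3.* Replace $f(w,z)$ by $f(w,z)-f(0,z)$, which leaves regret unchanged. For $k\in[n+1]$, let $\mathcal W_k$ be the ball of radius $c_k=e^{k-1}$. Then $|f|\le c_k$ on $\mathcal W_k$.

Each loss is a maximum of affine functions whose linear parts have dual norm at most $1$. Apply Lemma 5 with $\kappa=1$. The constant terms have mean zero, so (2) bounds the excess risk on $\mathcal W_k$ by $2c_kT(m+1)^{-\alpha}$.

The normalized problem thus has rate $\varepsilon_m=\min\{1,T(m+1)^{-\alpha}\}$, with $\bar\varepsilon_M\le\min\{1,2TM^{-\alpha}\}$. Choosing $M$ within a factor $2$ of $\min\{n,(Tn)^{1/(1+\alpha)}\}$ gives
$$\mathcal R_n(\varepsilon)\le C(Tn)^{1/(1+\alpha)}\log^2(n/\sigma).$$

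Apply Corollary 2 with the uniform prior. If $\|u\|\le e^n$, use the smallest ball containing $u$, whose radius is at most $e(\|u\|+1)$. If $\|u\|>e^n$, then
$$\mathrm{Reg}_n(u)\le\mathrm{Reg}_n(0)+n\|u\|\le\mathrm{Reg}_n(0)+\|u\|\sqrt{n\log\|u\|},$$
and the bound follows from the case $u=0$. ∎
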